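# Logarithmic $L^p$ norms characterize diffusion-induced instability in heterogeneous media

Claude

*Autonomous unpublished manuscript*

## Abstract

Aminzare and Sontag showed that diffusion cannot destabilize a reaction that contracts a diagonally weighted $L^p$ norm. We prove a converse for heterogeneous media, in which each species has its own space-dependent diffusion coefficient and its own source, of either sign. Suppose that the interaction graph of the reaction is strongly connected and that the domain is smooth, bounded and of dimension at least two. Then the supremum of the real eigenvalues of steady states, over all media, equals the best bound on the logarithmic norm of the Jacobian, over all $p\in[1,\infty]$ and all diagonal weights. Hence either some medium has an unstable steady state, or the system is nonexpansive in one fixed norm in all media, including time-dependent ones. As an application, we find the exact instability threshold for a class of negative feedback loops.

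## 1 Introduction

The subject of this paper is the reaction-diffusion system

$$
u_t=F(u)+z(\omega)+\nabla\cdot\big(D(\omega)\nabla u\big) \tag{1}
$$

on a bounded domain $\Omega\subset\mathbb R^m$ with no-flux boundary conditions, together with its compartmental analogue. The vector $u=(u_1,\dots,u_n)$ lists the abundances of $n$ species, and $F$ describes their reactions. The matrix $D=\operatorname{diag}(d_1,\dots,d_n)$ has positive diagonal entries, and $z_i$ is the rate at which species $i$ is supplied or withdrawn. We call the pair $(D,z)$ a *medium*. In cells and tissues, both depend on position: production is localized, and membranes and junctions let some species pass more easily than others.

Turing [18] discovered that diffusion can destabilize a stable reaction. Aminzare and Sontag [2] asked which reactions are immune to this, whatever the diffusion coefficients. They proved that it suffices to have

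$$
\sup_x\mu_{p,Q}(J_F(x))<0 \tag{2}
$$

for some $1\le p\le\infty$ and some positive diagonal matrix $Q$. Here $J_F$ is the Jacobian of $F$, and $\mu_{p,Q}$ is the logarithmic norm induced by $\|Qx\|_p$. Their theorem concerns constant $D$, but it extends readily to (1).

Condition (2) looks like one convenient test among many. It involves only finitely many parameters, and it requires a single norm to serve all states and all media. We show that it is exact. If the interaction graph of $F$ is strongly connected and $m\ge2$, then

$$
\sup\{\text{real eigenvalues of steady states of (1), over all media}\}
=\inf_{p,Q}\ \sup_x\mu_{p,Q}(J_F(x)), \tag{3}
$$

and the infimum is attained when it is finite. Under the same hypotheses, this has three consequences.

- A local and static property decides a global and dynamic one. If the real eigenvalues of steady states are bounded above by a negative constant, then all solutions approach each other exponentially, even in time-dependent media.
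- No other Lyapunov functional, even one tailored to each medium, gives a better contraction rate valid in all media.
- If the right side of (3) is positive and $J_F$ is everywhere invertible, then some medium has two steady states.

For a general interaction graph, one takes the maximum of the right side of (3) over the strongly connected components.

The media that we construct have high contrast and sources of both signs. Formula (3) can fail if $D$ is required to be constant, or if $m=1$ (Remarks 1 and 2).

Several lines of earlier work are related. Quadratic sufficient conditions appear in [1, 3], in [15] for species-dependent graphs, and in [6] for heterogeneous environments. For a single matrix and constant $D$, the problem is one of matrix stability [9, 12, 19]. For a single matrix and $p=2$, diagonal weights are characterized by the theorem of the alternative in [7]. The closest converse theorems come from robust control, where diagonal scalings are necessary for stability against all time-varying structured perturbations bounded in a prescribed $\ell^p$ norm [11, 16, 21]. In (3), the perturbations are static diffusions, and the exponent is determined by the reaction. To our knowledge, (3) is new.

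The proof borrows three ideas. The pairing of Laplacian-type matrices with monotone functions goes back to Willems and Brockett [20]. We turn monotone functions into powers by averaging at a critical exponent, in the spirit of Patterson [13]; see [5] for another setting in which scaling singles out the $\ell^p$ norms. Finally, thin barriers are a known way to reduce a parabolic equation to compartments [8].

## 2 Logarithmic norms

### 2.1 Basic facts

Throughout, $Q=\operatorname{diag}(q_1,\dots,q_n)$ with $q_i>0$, and $\|x\|_{p,Q}=\|Qx\|_p$. We use the same symbol for the induced operator norm. For a function $w\colon\Omega\to\mathbb R^n$, it denotes the $L^p(\Omega)$ norm of $\omega\mapsto\|Qw(\omega)\|_p$. The logarithmic norm of a real matrix $A=[a_{ij}]$ is

$$
\mu_{p,Q}(A)=\lim_{h\to0^+}\frac1h\big(\|I+hA\|_{p,Q}-1\big).
$$

It is subadditive and positively homogeneous in $A$, and $\mu_{p,Q}(A+cI)=\mu_{p,Q}(A)+c$.

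Let $\hat A$ be obtained from $A$ by taking absolute values of the off-diagonal entries. We use the following standard facts; see [2] and the references there.

**(F1)** $\mu_{p,Q}(A)\le c$ if and only if $\|e^{tA}\|_{p,Q}\le e^{ct}$ for all $t\ge0$.

**(F2)** For $p<\infty$, $\mu_{p,Q}(A)\le0$ if and only if

$$
\sum_i q_i^p\operatorname{sgn}(x_i)|x_i|^{p-1}(Ax)_i\le0\qquad\text{for all }x\in\mathbb R^n.
$$

Terms with $x_i=0$ are taken to be zero.

**(F3)** $\mu_{\infty,Q}(A)\le0$ if and only if $\hat Av\le0$ componentwise, where $v_i=1/q_i$.

### 2.2 The best weighted norm

**Definition 1.** For a nonempty set $\mathcal J$ of real $n\times n$ matrices, let

$$
\mu_*(\mathcal J)=\inf_{1\le p\le\infty}\ \inf_Q\ \sup_{J\in\mathcal J}\mu_{p,Q}(J)\ \in(-\infty,\infty].
$$

The *interaction graph* of $\mathcal J$ has an edge $j\to i$, for $j\ne i$, if $J_{ij}\ne0$ for some $J\in\mathcal J$. We call $\mathcal J$ *irreducible* if this graph is strongly connected.

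Computing $\mu_*$ is a convex problem in finitely many variables.

**Lemma 1.** *For each real matrix $A$, the number $\mu_{p,Q}(A)$ is a convex function of $(1/p,\log q_1,\dots,\log q_n)$.*

*Proof.* A real matrix has the same $\ell^p$ operator norm over $\mathbb R$ and over $\mathbb C$. By Stein's interpolation theorem [17], $\log\|Qe^{tA}Q^{-1}\|_p$ is therefore convex in these variables. Divide by $t$ and let $t\to0^+$. ∎

**Lemma 2.** *If $\mathcal J$ is irreducible and $\mu_*(\mathcal J)<\infty$, then the infimum in Definition 1 is attained.*

*Proof.* Take a minimizing sequence of pairs $(p,Q)$, normalized by $q_1=1$. For each edge $j\to i$, choose $J\in\mathcal J$ and $t>0$ with $(e^{tJ})_{ij}\neq0$. By (F1), the entry $q_i(e^{tJ})_{ij}/q_j$ of $Qe^{tJ}Q^{-1}$ is bounded along the sequence, and hence so is $q_i/q_j$. By strong connectivity, all weights stay in a compact subset of $(0,\infty)$. Pass to a subsequence along which $(1/p,Q)$ converges, and take the limit in (F1). ∎

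## 3 Weighted $L^p$ norms and monotone multipliers

The key step is to show that the failure of all weighted $L^p$ norms has a single finite witness. For $a>0$, let

$$
\sigma_a(y)=\begin{cases}\operatorname{sgn}y,&|y|\ge a,\\0,&|y|<a.\end{cases}
$$

**Proposition 1.** *Let $\mathcal A$ be an irreducible set of matrices. Suppose that no pair $(p,Q)$ satisfies $\mu_{p,Q}(A)\le0$ for all $A\in\mathcal A$. Then there are matrices $A^k\in\mathcal A$, nonzero vectors $x^k\in\mathbb R^n$ and weights $\pi_k>0$, for $k=1,\dots,M$ with $M\geq1$, such that*

$$
\sum_{k=1}^M\pi_k\,\sigma_a(x^k_i)\,(A^kx^k)_i\ge0\qquad\text{for all }i\text{ and all }a>0. \tag{4}
$$

*Proof.* A *multiplier* is an $n$-tuple $\psi$ of odd nondecreasing functions $\psi_i\colon\mathbb R\to\mathbb R$. Write

$$
H_\psi(A,x)=\sum_i\psi_i(x_i)(Ax)_i .
$$

Assume that no family as in (4) exists. We will construct a multiplier with $H_\psi\le0$ whose components are positive multiples of one signed power. By (F2), this contradicts the hypothesis.

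**Step 1. The failure of $p=\infty$ limits the growth of multipliers.** Let $\Sigma$ be the simplex of probability vectors in $\mathbb R^n$. Suppose that $v\in\Sigma$ has a zero entry. Some edge then leads from the support of $v$ to an index $i$ with $v_i=0$, so $(\hat Av)_i>0$ for some $A\in\mathcal A$. Together with (F3) and the hypothesis, this shows that the closed sets $\{v\in\Sigma:\hat Av\le0\}$, $A\in\mathcal A$, have empty intersection. By compactness, the same holds for a finite subset $\mathcal A_0$, which we may enlarge to be irreducible.

Put $\Theta(v)_i=\max_{A\in\mathcal A_0}(\hat Av)_i$. For large $K$, normalizing $\Theta(v)+Kv$ gives a continuous map of $\Sigma$ into itself. Brouwer's theorem yields $v\in\Sigma$ and $\rho\in\mathbb R$ with $\Theta(v)=\rho v$. The choice of $\mathcal A_0$ forces $\rho>0$, and the edge argument above shows that all $v_i$ are positive.

Let $A^{(i)}\in\mathcal A_0$ attain the maximum in row $i$. Fix $\kappa>1$ so close to $1$ that

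$$
\kappa a^{(i)}_{ii}v_i+\sum_{j\ne i}|a^{(i)}_{ij}|v_j>0\qquad\text{for all }i.
$$

Define $\xi^i\in\mathbb R^n$ by $\xi^i_i=\kappa v_i$ and $\xi^i_j=\pm v_j$ for $j\ne i$, with the signs chosen so that $a^{(i)}_{ij}\xi^i_j\ge0$. Then $(A^{(i)}\xi^i)_i>0$.

For a multiplier $\psi$ and $s>0$, set $\Psi(s)=\sum_j\psi_j(sv_j)$. The inequality $H_\psi(A^{(i)},s\xi^i)\le0$ gives

$$
\psi_i(\kappa sv_i)\,(A^{(i)}\xi^i)_i\le\sum_{j\ne i}\psi_j(sv_j)\,|(A^{(i)}\xi^i)_j|.
$$

Hence there is $C\ge1$, independent of $\psi$ and $s$, such that

$$
H_\psi(A^{(i)},s\xi^i)\le0\ \text{ for all }i\quad\Longrightarrow\quad\Psi(\kappa s)\le C\,\Psi(s). \tag{5}
$$

**Step 2. A global multiplier.** Let $Z$ be a nonempty finite subset of $\mathcal A\times(\mathbb R^n\setminus\{0\})$. Form the matrix $G$ with entries $\sigma_a(x_i)(Ax)_i$. Its rows are indexed by $(A,x)\in Z$. Its columns are indexed by the pairs $(i,a)$ in which $a$ is one of the nonzero values of $|x_i|$ on $Z$.

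By our assumption, no probability vector $\pi$ satisfies $\pi^TG\ge0$. The minimax theorem therefore gives a nonnegative combination of the columns all of whose entries are negative. In other words, there is a multiplier $\psi$ with $H_\psi<0$ on $Z$, and each $\psi_i$ is constant beyond the largest value of $|x_i|$ on $Z$.

Let $\mathcal K$ be the set of multipliers satisfying

$$
\Psi(1)=1,\qquad\Psi(\kappa^{l+1})\le C\,\Psi(\kappa^l)\quad(l=0,1,2,\dots).
$$

Its members satisfy $|\psi_i(y)|\le C^l$ for $|y|\le\kappa^lv_i$, so $\mathcal K$ is compact in the topology of pointwise convergence.

Given $Z$, choose an integer $l_0\ge1$ with $|x_i|\le\kappa^{l_0}v_i$ on $Z$ for all $i$. Add to $Z$ the pairs $(A^{(i)},\kappa^l\xi^i)$ with $0\le l<l_0$, and take the multiplier provided above. The inequalities defining $\mathcal K$ hold for $l<l_0$ by (5). They hold for $l\ge l_0$ because $\Psi$ is constant on $[\kappa^{l_0},\infty)$. Moreover $\Psi(1)>0$, since otherwise these inequalities would force $\psi\equiv0$. After normalization, $\psi\in\mathcal K$.

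The closed sets $\{\psi\in\mathcal K:H_\psi(A,x)\le0\}$ thus have the finite intersection property. So there is $\psi\in\mathcal K$ with

$$
H_\psi(A,x)\le0\qquad\text{for all }A\in\mathcal A,\ x\in\mathbb R^n. \tag{6}
$$

**Step 3. Averaging over dilations.** Let $\varphi(t)=\Psi(e^t)$. By (5) and (6), $\varphi$ is positive and nondecreasing, and for every $b>0$ there is $C_b$ such that $\varphi(t+b)\le C_b\varphi(t)$ for all $t$. Hence

$$
r=\limsup_{t\to\infty}\frac{\log\varphi(t)}t\in[0,\infty).
$$

For an integer $k\ge1$, set

$$
r_k=r+\frac1k,\qquad I_k(\tau)=\int_\tau^\infty\varphi(t)e^{-r_kt}\,dt<\infty .
$$

We claim that there is $\tau_k\ge0$ with

$$
\varphi(\tau_k)e^{-r_k\tau_k}\le\frac2k\,I_k(\tau_k). \tag{7}
$$

Otherwise $I_k'\le-(2/k)I_k$ almost everywhere on $[0,\infty)$, so $I_k(\tau)\le I_k(0)e^{-2\tau/k}$. Monotonicity gives $I_k(\tau)\ge\varphi(\tau)e^{-r_k\tau}/r_k$. It would follow that $\varphi(\tau)=O(e^{(r-1/k)\tau})$, contrary to the definition of $r$.

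Define multipliers $\psi^k$ by

$$
\psi^k_i(y)=\frac1{I_k(\tau_k)}\int_{\tau_k}^\infty\psi_i(e^ty)\,e^{-r_kt}\,dt .
$$

Applying (6) at the points $e^tx$ shows that $\psi^k$ also satisfies (6). The numbers $\beta_i^k=\psi_i^k(v_i)$ are nonnegative and have sum $1$. For fixed $b\in\mathbb R$, a change of variable gives

$$
\psi_i^k(e^bv_i)=\frac{e^{r_kb}}{I_k(\tau_k)}\int_{\tau_k+b}^\infty\psi_i(e^tv_i)\,e^{-r_kt}\,dt
=e^{r_kb}\big(\beta_i^k+O(1/k)\big).
$$

To justify the last equality, note that between $\tau_k$ and $\tau_k+b$ the integrand is at most a constant, independent of $k$, times $\varphi(\tau_k)e^{-r_k\tau_k}$. Then use (7).

Along a subsequence, $\beta^k$ converges to a probability vector $\beta$. With $\alpha_i=\beta_iv_i^{-r}$, we obtain

$$
\sum_i\alpha_i\operatorname{sgn}(x_i)|x_i|^r(Ax)_i\le0\qquad\text{for all }A\in\mathcal A,\ x\in\mathbb R^n. \tag{8}
$$

**Step 4. The weights are positive.** If some weight vanishes, irreducibility gives $i$, $j$ and $A\in\mathcal A$ with $\alpha_i>0$, $\alpha_j=0$ and $a_{ij}\ne0$. Taking $x=e_i+te_j$ in (8) gives $a_{ii}+ta_{ij}\le0$ for all real $t$, which is impossible. Thus (8) is the condition in (F2), with $p=r+1$ and $q_i=\alpha_i^{1/p}$. This is the required contradiction. ∎

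## 4 Main Result

We now turn to system (1), with the boundary condition $\partial u/\partial\mathbf n=0$ on $\partial\Omega$.

**Assumption 1.**

- $V\subseteq\mathbb R^n$ is nonempty, open and convex, and $F\colon V\to\mathbb R^n$ is of class $C^2$.
- $\Omega\subset\mathbb R^m$ is a bounded connected open set with smooth boundary, and $m\ge2$.

No bound on $J_F$ is assumed. Put $\mathcal J_F=\{J_F(x):x\in V\}$ and $\mu_*(F)=\mu_*(\mathcal J_F)$. We call $F$ irreducible if $\mathcal J_F$ is.

**Definition 2.** A *static medium* consists of positive functions $d_1,\dots,d_n\in C^\infty(\bar\Omega)$ and a source $z\in C^1(\bar\Omega;\mathbb R^n)$. In a *time-dependent medium*, these are functions on $\bar\Omega\times[0,\infty)$ with the same regularity. Solutions take values in $V$ and are of class $C^{2,1}(\bar\Omega\times[0,T))$. The *eigenvalues* of a steady state $\bar u$ in a static medium are those of the operator

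$$
\mathcal Lw=J_F(\bar u)w+\nabla\cdot(D\nabla w)
$$

with Neumann conditions. We write $\Lambda_\Omega(F)$ for the supremum of the real eigenvalues, over all static media and all their steady states.

**Theorem 1.** *Suppose that Assumption 1 holds and that $F$ is irreducible. Then $\Lambda_\Omega(F)=\mu_*(F)$. More precisely, for each $c\in\mathbb R$ the following are equivalent.*

*(a) There are $p\in[1,\infty]$ and a positive diagonal matrix $Q$ such that $\mu_{p,Q}(J_F(x))\le c$ for all $x\in V$.*

*(b) There are $p$ and $Q$ such that, in every static or time-dependent medium, any two solutions satisfy*

$$
\|u(t)-v(t)\|_{p,Q}\le e^{ct}\|u(0)-v(0)\|_{p,Q}
$$

*for as long as both exist.*

*(c) For every static medium there is a constant $C$ such that any two solutions satisfy*

$$
\|u(t)-v(t)\|_{L^1}\le Ce^{ct}\|u(0)-v(0)\|_{L^\infty}
$$

*for as long as both exist.*

*(d) No steady state in any static medium has a real eigenvalue greater than $c$.*

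**Theorem 2.** *Under the hypotheses of Theorem 1, suppose that $\mu_*(F)>0$ and that $J_F(x)$ is invertible for every $x\in V$. Then (1) has two distinct steady states in some static medium.*

The invertibility hypothesis holds whenever the reaction alone is contractive in some norm, of any shape.

**Remark 1.** It matters that $D$ may vary in space. Ofir and Margaliot [12] give a $3\times3$ matrix $A$ whose logarithmic norm is positive for every monotonic norm, and so for every $\|\cdot\|_{p,Q}$, but negative for a certain orthant-monotonic norm. The latter property makes $A-D$ Hurwitz for all nonnegative diagonal $D$. For $F(x)=Ax$, no constant diffusion matrix produces an instability, although (a) fails with $c=0$.

The proofs rest on four lemmas. The first is the estimate of [2], adapted to variable coefficients.

**Lemma 3.** *Let $w$ be a $C^{2,1}$ solution of $w_t=B(\omega,t)w+\nabla\cdot(D\nabla w)$ with Neumann conditions, where $B$ is continuous and $\mu_{p,Q}(B)\le c$ everywhere. Then $\|w(t)\|_{p,Q}\le e^{ct}\|w(0)\|_{p,Q}$.*

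*Proof.* Since $Q$ commutes with $D$, replacing $w$ by $e^{-ct}Qw$ reduces the claim to $Q=I$ and $c=0$. For convex $\phi\in C^2(\mathbb R)$, integration by parts gives

$$
\frac d{dt}\int_\Omega\sum_i\phi(w_i)\le\int_\Omega\sum_i\phi'(w_i)(Bw)_i .
$$

If $p<\infty$, take $\phi(s)=(s^2+\varepsilon^2)^{p/2}$, integrate in time, let $\varepsilon\to0$, and use (F2).

If $p=\infty$, let $K\geq0$ bound $\mu_{1,I}(B)$ on $\bar\Omega\times[0,t]$. Lemma 1 gives $\mu_{s,I}(B)\le K/s$ for $1\le s<\infty$. Apply the case already proved and let $s\to\infty$. ∎

Next we turn the witness (4) into an eigenvector of a finite network. A *path Laplacian* on $N$ cells is a symmetric matrix $L$ with

$$
y^TLy=\sum_{l=1}^{N-1}g_l\,(y_{k_l}-y_{k_{l+1}})^2,
$$

where $k_1,\dots,k_N$ is an ordering of the cells and the *conductances* $g_l$ are positive.

For $y,f\in\mathbb R^N$, we say that $f$ *sustains* $y$ if there is an ordering with $y_{k_1}>\dots>y_{k_N}$ for which the partial sums $S_l=f_{k_1}+\dots+f_{k_l}$ satisfy

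$$
S_1,\dots,S_{N-1}>0,\qquad S_N=0.
$$

In this case the conductances

$$
g_l=\frac{S_l}{y_{k_l}-y_{k_{l+1}}} \tag{9}
$$

define a path Laplacian with $Ly=f$. Indeed, $(Ly)_{k_l}=S_l-S_{l-1}$, where $S_0=0$.

**Lemma 4.** *Let $\mathcal J$ be irreducible and $c<\mu_*(\mathcal J)$. There are an even number $N=2M$, matrices $J^1,\dots,J^N\in\mathcal J$ and vectors $x^1,\dots,x^N\in\mathbb R^n$ with*

$$
J^{M+k}=J^k,\qquad x^{M+k}=-x^k\qquad(1\le k\le M),
$$

*such that the following holds. If $f^k=(J^k-cI)x^k$, then $(f_i^k)_{k=1}^N$ sustains $(x_i^k)_{k=1}^N$ for every species $i$.*

*Proof.* Choose $\delta>0$ with $c+\delta<\mu_*(\mathcal J)$, and apply Proposition 1 to the matrices $J-(c+\delta)I$. With $f^k=(J^k-cI)x^k$, we obtain

$$
\sum_k\pi_k\,\sigma_a(x_i^k)f_i^k>0\qquad\text{whenever }0<a\le\max_k|x_i^k|, \tag{10}
$$

because the left side is at least $\delta\sum_k\pi_k\sigma_a(x_i^k)x_i^k$. These are finitely many strict inequalities.

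Call a species $i$ active if some $x_i^k$ is nonzero. At least one species is active. If not all are, there are an inactive $i$, an active $j$ and $J\in\mathcal J$ with $J_{ij}\ne0$. Take $x=te_j+\eta e_i$, where $|t|=\max_k|x_j^k|$ and $tJ_{ij}>0$, and where $\eta>0$ is so small that $((J-cI)x)_i>0$. Adding the pair $(J,x)$ with a small weight makes $i$ active and preserves (10). We may therefore assume that all species are active.

Since (10) is strict, we may take the weights to be rational, and then integers. After repeating pairs, all weights equal $1$. Let $M$ be the resulting number of pairs.

It remains to break ties. Fix $i$. Let $s^k=\operatorname{sgn}x_i^k$ if $x_i^k\ne0$, and otherwise choose $s^k=\pm1$ with $s^kf_i^k\ge0$. Order the indices by decreasing $|x_i^k|$, and order tied indices by decreasing $s^kf_i^k$.

All $M$ partial sums of the numbers $s^kf_i^k$ are then positive. At the end of a group of tied indices with $x_i^k\ne0$, this is (10). Across such a group, the partial sums form a concave sequence that starts at a nonnegative value and ends at a positive one. The group with $x_i^k=0$ comes last and contributes nonnegative terms.

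Replace $x_i^k$ by $s^k(|x_i^k|+\eta(M+1-l))$, where $l$ is the position of $k$ in this order. Do this for every $i$, and recompute the vectors $f^k$. For small $\eta>0$, all partial sums remain positive, and for each $i$ the numbers $|x_i^k|$ are positive and strictly decreasing in the chosen order.

Finally, append the pairs $(J^k,-x^k)$. When the $N$ values of species $i$ are listed in decreasing order, the first $M$ partial sums are those just considered, and $S_{N-l}=S_l$ by symmetry. This proves the lemma. ∎

Given matrices $J^k$ and Laplacians $L_1,\dots,L_n$, define operators on $(\mathbb R^n)^N$ as follows: $\mathbf J$ acts on cell $k$ by $J^k$, and $\mathbf L$ acts on species $i$ by $L_i$. By (9), Lemma 4 provides path Laplacians with

$$
(\mathbf J-\mathbf L)x=cx,\qquad x\neq0. \tag{11}
$$

The conclusion of Lemma 4 also survives any small change of the $f^k$ that preserves $f^{M+k}=-f^k$.

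To transfer (11) to the PDE, cut $\Omega$ by parallel hyperplanes into open sets $\Omega_1,\dots,\Omega_N$ of equal measure. Let $\iota y=\sum_ky_k\mathbf 1_{\Omega_k}$, and let $\Pi w\in\mathbb R^N$ be the vector of averages of $w$ over these sets. For a coefficient $d$, let $R_d$ be the inverse of $w\mapsto w-\nabla\cdot(d\nabla w)$ in $L^2(\Omega)$, with Neumann conditions. The next lemma says that one scalar coefficient can connect the sets $\Omega_k$ in any prescribed order.

**Lemma 5.** *Let $m\ge2$. For every path Laplacian $L$ on $N$ cells and every $\varepsilon>0$, there is a positive $d\in C^\infty(\bar\Omega)$ such that*

$$
\|R_d-\iota(I+L)^{-1}\Pi\|_{L^2\to L^2}<\varepsilon .
$$

The proof is in the Appendix.

For a diffusion matrix $D$ and a function $\bar u$ with values in $V$, let $R=\operatorname{diag}(R_{d_1},\dots,R_{d_n})$ and

$$
T(\lambda)=I+R\big((\lambda-1)I-J_F(\bar u)\big),\qquad\lambda\in\mathbb R.
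$$

This is a compact perturbation of the identity in $L^2(\Omega;\mathbb R^n)$, and its kernel is that of $\mathcal L-\lambda I$. When it is invertible, it has a Leray–Schauder index $\pm1$. The index is constant along norm-continuous paths of invertible operators of this type [10].

**Lemma 6.** *Let $F$ be irreducible and $c<\mu_*(F)$. There are $c'\ge c$, a smooth function $\bar u\colon\bar\Omega\to V$ that is constant near $\partial\Omega$, and smooth positive diagonal matrices $D^+(\omega)$ and $D^-(\omega)$, such that the corresponding operators $T^\pm(c')$ are invertible and have index $\pm1$. If $c$ is not an eigenvalue of any $J_F(x)$, one can take $c'=c$.*

*Proof.* Apply Lemma 4 to $\mathcal J_F$, and write $J^k=J_F(a^k)$. Choose $c'\ge c$ that is not an eigenvalue of any $J^k$, and so close to $c$ that the conclusion of Lemma 4 holds with $c'$ in place of $c$. Keep the ordering of each path fixed, and regard

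$$
P(g)=\det\big(c'I-\mathbf J+\mathbf L(g)\big)
$$

as a polynomial in all $n(N-1)$ conductances. Each conductance multiplies a matrix of rank one, so $P$ is affine in each variable, and hence harmonic. It is not identically zero, since $P(0)\ne0$. By (11), it vanishes at a point of the open positive orthant. The maximum principle therefore gives positive vectors $g^\pm$ with $\pm P(g^\pm)>0$.

Fix one of these two vectors. Let $R_0=\iota(I+\mathbf L)^{-1}\Pi$, with $\iota$ and $\Pi$ acting on each species, and let $J_0(\omega)=J^k$ on $\Omega_k$. Put

$$
T_0=I+R_0\big((c'-1)I-J_0\big).
$$

The range of $T_0-I$ lies in the space of functions that are constant on each $\Omega_k$. On this space, $T_0$ acts as $(I+\mathbf L)^{-1}(c'I-\mathbf J+\mathbf L)$. Hence $T_0$ is invertible, and its index is the sign of $P$.

Now take

$$
\bar u=a^1+\sum_k\chi_k\,(a^k-a^1),
$$

where $\chi_k\in C_c^\infty(\Omega_k)$, $0\le\chi_k\le1$, and $\chi_k=1$ on all of $\Omega_k$ except a set of small measure. The values of $\bar u$ lie in the convex hull of the $a^k$, which is a fixed compact subset of $V$. Consequently

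$$
\|T(c')-T_0\|\le C\big(\|R-R_0\|+\|J_F(\bar u)-J_0\|_{L^2}\big),
$$

with $C$ independent of the $\chi_k$ and of $D$. Choose the $\chi_k$ to make the second term small enough for both $g^+$ and $g^-$. Then use Lemma 5, for each species and each of the two networks, to make the first term small. Each operator $T^\pm(c')$ is then invertible and has the same index as the corresponding $T_0$. ∎

**Proof of Theorem 1.**

*(a) implies (b).* The difference $w=u-v$ solves the equation of Lemma 3 with $B=\int_0^1J_F(v+sw)\,ds$. Convexity of the logarithmic norm in the matrix gives $\mu_{p,Q}(B)\le c$.

*(b) implies (c)* because $\Omega$ is bounded.

*(c) implies (d).* Let $\mathcal L\phi=\lambda\phi$, with $\lambda$ and $\phi\ne0$ real. By elliptic regularity, $\bar u$ and $\phi$ belong to $C^{2,\alpha}(\bar\Omega)$. Fix $t>0$. For small $\eta$, the solution with initial value $\bar u+\eta\phi$ exists on $[0,t]$. By differentiable dependence on initial data, its value at time $t$ is $\bar u+\eta e^{\lambda t}\phi+o(\eta)$. Thus (c) gives $e^{\lambda t}\|\phi\|_{L^1}\le Ce^{ct}\|\phi\|_{L^\infty}$ for every $t$, and so $\lambda\le c$.

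*(d) implies (a).* Suppose that (a) fails. By Lemma 2, $c<\mu_*(F)$. Take $c'$, $\bar u$ and $D=D^-$ from Lemma 6, and set

$$
z=-F(\bar u)-\nabla\cdot(D\nabla\bar u). \tag{12}
$$

Then $\bar u$ is a steady state, and $T(c')$ has index $-1$.

Let $\lambda$ exceed $c'$, $1$ and $\sup_\omega\|J_F(\bar u(\omega))\|_2$. For $0\le s\le1$, the operator $\lambda I-sJ_F(\bar u)-\nabla\cdot D\nabla$ is coercive. This deforms $T(\lambda)$ through invertible operators to $I+(\lambda-1)R$. Since $R$ is positive, the latter deforms through invertible operators to $I$. So $T(\lambda)$ has index $+1$.

It follows that $T$ is singular at some point of $(c',\lambda)$. That point is a real eigenvalue of $\bar u$ greater than $c$, so (d) fails.

The equivalence of (a) and (d) for all $c$ gives $\Lambda_\Omega(F)=\mu_*(F)$. ∎

**Proof of Theorem 2.** Apply Lemma 6 with $c=c'=0$. For $0\le s\le1$, let $D_s=(1-s)D^++sD^-$. Let $R_s$ be its resolvent, and let $z_s$ be the source given by (12). For small $w\in C(\bar\Omega;\mathbb R^n)$, elliptic regularity shows that $\bar u+w$ is a steady state in the medium $(D_s,z_s)$ if and only if

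$$
\mathcal G_s(w):=w-R_s\big(w+F(\bar u+w)-F(\bar u)\big)=0.
$$

The maps $\mathcal G_s$ form a homotopy of compact perturbations of the identity. Their derivatives at $w=0$, for $s=0$ and $s=1$, are $T^+(0)$ and $T^-(0)$. These operators have the same indices in $C(\bar\Omega;\mathbb R^n)$ as in $L^2$, because the generalized eigenfunctions that determine the index are continuous.

On a sufficiently small ball, $\mathcal G_0$ and $\mathcal G_1$ therefore have degrees $+1$ and $-1$. By homotopy invariance, some $\mathcal G_s$ has a zero $w$ on the boundary of that ball. Then $\bar u$ and $\bar u+w$ are distinct steady states in the same medium. ∎

We can now remove the irreducibility hypothesis.

**Corollary 1.** *Suppose that Assumption 1 holds. For each strongly connected component $S$ of the interaction graph, let $\mathcal J_S$ be the set of principal submatrices of the $J_F(x)$ indexed by $S$. Then*

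$$
\Lambda_\Omega(F)=\max_S\mu_*(\mathcal J_S).
$$

*Proof.* After reordering the species, $\mathcal L$ is block triangular with compact resolvent, so its eigenvalues are those of its diagonal blocks. Lemma 3, applied to $e^{\lambda t}\phi$, bounds the real eigenvalues of block $S$ by $\mu_*(\mathcal J_S)$.

Conversely, Lemma 6 and the index argument use only that $J_F$ is a continuous matrix function on $V$ with irreducible range. They therefore apply to block $S$, and give it a real eigenvalue above any $c<\mu_*(\mathcal J_S)$. Take $d_i=1$ for $i\notin S$, and define $z$ by (12). ∎

## 5 Examples

**Example 1 (negative feedback loops).** Let $n\ge2$, let $V$ be a product of open intervals, and let

$$
F_1=-\delta_1x_1-f_1(x_n),\qquad F_i=-\delta_ix_i+f_i(x_{i-1})\quad(2\le i\le n).
$$

Assume that $\delta_i>0$ and that the $C^2$ functions $f_i$ satisfy $\inf f_i'=0$ and $\sup f_i'=\gamma_i\in(0,\infty)$, as sigmoidal regulation functions do. The maximal loop gain is $\Gamma=\prod_i\gamma_i/\delta_i$.

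For constant $D$, uniform steady states are stable under the secant condition $\Gamma<\sec^n(\pi/n)$ [4]. For $n=2$, this is no restriction at all. The threshold in heterogeneous media is lower.

**Proposition 2.** *Let $m\geq2$. For this reaction, some static medium has a steady state with a positive real eigenvalue if and only if*

$$
\Gamma>\sec^n\frac{\pi}{n+1}.
$$

*In that case, some static medium also has two steady states. If $\Gamma<\sec^n(\pi/(n+1))$, the system is exponentially contractive in every medium.*

*Proof.* By (F2) and (F3), the existence of $(p,Q)$ with $\sup_x\mu_{p,Q}(J_F(x))\le0$ is unchanged when all Jacobians are multiplied on the left and on the right by fixed positive diagonal matrices. For this question we may thus assume that $\delta_i=1$ and $\gamma_i=\gamma:=\Gamma^{1/n}$. In the closure of $\mathcal J_F$, the $n$ slopes vary independently over $[0,\gamma]$.

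This family is invariant under conjugation by a signed cyclic shift. By Lemma 1, averaging $\log Q$ over cyclic shifts shows that $Q=I$ is optimal for each $p$. The family is also invariant under transposition followed by reversal of the order of the species. This operation exchanges $p$ with its conjugate exponent, so Lemma 1 shows that $p=2$ is optimal. Therefore

$$
\mu_*=-1+\gamma\max_{\|x\|_2=1}\Big[(-x_1x_n)^++\sum_{i=2}^n(x_ix_{i-1})^+\Big].
$$

The $n$ products cannot all be positive, so at least one term vanishes. The remaining terms correspond to the edges of a path on $n$ vertices, whose adjacency matrix has largest eigenvalue $2\cos(\pi/(n+1))$ and a positive eigenvector. Hence

$$
\mu_*=-1+\gamma\cos\frac\pi{n+1}.
$$

Theorem 1 gives the first claim. Theorem 2 gives the second, since $\det(-J_F)=\prod_i\delta_i+\prod_if_i'>0$. For the last claim, note that $F(x)+\varepsilon x$ is still below the threshold for small $\varepsilon>0$, so $\mu_*(F)\le-\varepsilon$. ∎

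The threshold is $4$ for two species and $2\sqrt2$ for three. Thus a reaction with no positive feedback can have several steady states in a suitable medium.

**Remark 2.** Formula (3) fails for $m=1$. Take $n=2$ and $\Gamma>4$, so that $\mu_*(F)>0$. A real eigenvalue $\lambda\ge0$ would make $-1$ an eigenvalue of $G_1b_1G_2b_2$. Here $b_i\ge0$ are the slopes along the steady state, and $G_i$ is the Green operator of $\lambda+\delta_i-\partial_\omega d_i\partial_\omega$. On an interval, these Green kernels are totally positive, and hence so is the kernel of the product. Such a kernel has no negative eigenvalue [14].

**Example 2 (binding).** The motivating system of [2] is $X+S\rightleftharpoons Y$, with production and degradation of $X$. When $S$ and $Y$ diffuse equally and their total is uniform, it reduces to two species and is contractive in a weighted $L^1$ norm [2].

Suppose instead that each of the three species has its own diffusion coefficient and source. On $V=(0,\infty)^3$, the reaction is

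$$
F(x,s,y)=(k_2xs-k_1y)\,\zeta-\delta x\,e_1,\qquad\zeta=(-1,-1,1)^T,
$$

with positive rate constants. It is irreducible, and we claim that $\mu_*(F)=\infty$.

If $\mu_{p,Q}(J_F)$ were bounded above, letting $s\to\infty$ and $x\to\infty$ in turn would give $\mu_{p,Q}(\zeta e_1^T)\le0$ and $\mu_{p,Q}(\zeta e_2^T)\le0$. For $p=\infty$, this contradicts (F3). For $p<\infty$, the matrices $I+\zeta e_j^T=\lim_{t\to\infty}e^{t\zeta e_j^T}$, $j=1,2$, would have norm at most $1$. Applying them to $e_j$ gives

$$
q_2^p+q_3^p\le q_1^p,\qquad q_1^p+q_3^p\le q_2^p,
$$

which is impossible. By Theorem 1, for $m\geq2$ there are media with positive steady states whose real eigenvalues are arbitrarily large.

**Example 3 (every finite exponent is needed).** Fix $1\le p<\infty$, and let

$$
F(x)=-\sum_{j=1}^2\tanh(jx_1-x_2)\begin{pmatrix}j^{p-1}\\-1\end{pmatrix},\qquad x\in\mathbb R^2.
$$

The closure of $\mathcal J_F$ consists of the matrices $s_1A_1+s_2A_2$ with $0\le s_j\le1$, where $A_j=-(j^{p-1},-1)^T(j,-1)$. Let $\theta(y)=\operatorname{sgn}(y)|y|^{p-1}$. For $Q=I$ and $A=A_j$, the sum in (F2) is

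$$
-(jx_1-x_2)\big(\theta(jx_1)-\theta(x_2)\big)\le0.
$$

So $F$ is nonexpansive for the exponent $p$.

Suppose that it is also nonexpansive for a finite exponent $\tilde p$ and some $Q$. The factor $jx_1-x_2$ changes sign at $x=(1,j)$, so (F2) forces $q_1^{\tilde p}j^{p-1}=q_2^{\tilde p}j^{\tilde p-1}$ for $j=1,2$. Hence $\tilde p=p$. For $\tilde p=\infty$, (F3) would require $v_2=v_1$ and $v_2=2v_1$, which is impossible. Thus no finite exponent can be omitted from condition (a).

## 6 Diffusive interconnection of ODEs

The compartmental form of (1), with cell states $u^1,\dots,u^N\in V$, is

$$
\dot u=\tilde F(u)+z-\mathbf Lu,\qquad\tilde F(u)^k=F(u^k). \tag{13}
$$

Here $\mathbf L$ acts on species $i$ by the Laplacian $L_i$ of an undirected graph with nonnegative weights. The networks of [2] are the case $L_i=d_iL$. We write $\|u\|_{p,Q}$ for the $\ell^p$ norm of the array $(q_iu_i^k)$. For networks, the eigenvalue can be prescribed exactly, and no invertibility hypothesis is needed.

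**Theorem 3.** *Let $V$ and $F$ be as in Assumption 1, with $F$ irreducible.*

*(a) If $\mu_*(F)<\infty$, there are $p$ and $Q$ such that any two solutions of any network (13) satisfy*

$$
\|u(t)-v(t)\|_{p,Q}\le e^{\mu_*(F)t}\|u(0)-v(0)\|_{p,Q}.
$$

*(b) Every real $c<\mu_*(F)$ is an eigenvalue of a steady state of some network (13) in which each $L_i$ is a path Laplacian.*

*(c) If $\mu_*(F)>0$, some network of this kind has two distinct steady states.*

*Proof.* (a) Take the optimal pair from Lemma 2. Each $e^{-tL_i}$ is doubly stochastic, so $\mu_{p,Q}(-\mathbf L)\le0$. The Jacobian of $\tilde F$ is block diagonal and has logarithmic norm at most $\mu_*(F)$. Subadditivity and Gronwall's inequality give the estimate, as in [2].

(b) Apply Lemma 4, and write $J^k=J_F(a^k)$ with $a^{M+k}=a^k$. Choose $\mathbf L$ as in (11), and put $z=\mathbf La-\tilde F(a)$.

(c) Use the same data with $c=0$. Put $u=a+\varepsilon x$, $v=a-\varepsilon x$ and

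$$
f_\varepsilon=\frac{\tilde F(u)-\tilde F(v)}{2\varepsilon}.
$$

Then $f_\varepsilon^{M+k}=-f_\varepsilon^k$, and $f_\varepsilon\to\mathbf Jx$ as $\varepsilon\to0$. For small $\varepsilon>0$, each species component of $f_\varepsilon$ therefore sustains the corresponding component of $x$. By (9), there are path Laplacians with $\mathbf Lx=f_\varepsilon$. This says that $\mathbf Lu-\tilde F(u)=\mathbf Lv-\tilde F(v)$. Take $z$ to be this common value. ∎

## 7 Appendix

### 7.1 Proof of Lemma 5

Relabel the sets $\Omega_k$ so that the path visits them in the order $1,\dots,N$, with conductances $g_1,\dots,g_{N-1}$. Let $\nu=|\Omega|/N$.

**Step 1. A chain of regions close to the given partition.** Choose $N-1$ concentric spheres inside a ball contained in $\Omega$. Since $m\ge2$, they divide $\Omega$ into connected open sets $W_1,\dots,W_N$, numbered from the inside out.

Given $\eta>0$, choose finitely many disjoint closed balls, each contained in some $\Omega_k$, that cover $\Omega$ up to measure $\eta$. In dimension $m\ge2$, the compactly supported diffeomorphisms of a connected open set act transitively on ordered tuples of distinct points. Hence one of them sends the center of each ball lying in $\Omega_k$ to a point of $W_k$. Precompose it with a diffeomorphism that shrinks each ball toward its center. This gives a compactly supported diffeomorphism $\Phi$ of $\Omega$ that sends each ball lying in $\Omega_k$ into $W_k$.

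The sets $U_k=\Phi^{-1}(W_k)$ are connected and have smooth boundaries. Consecutive sets $U_k$ and $U_{k+1}$ meet along a compact hypersurface $Y_k\subset\Omega$, and these hypersurfaces are disjoint. Moreover, $|U_k\triangle\Omega_k|\le\eta$.

For $w=\sum_ky_k\mathbf 1_{U_k}$, let $E(w)=\nu\,y^TLy$. Let $R_Uf$ be the minimizer of

$$
E(w)+\|w\|_{L^2}^2-2\langle f,w\rangle
$$

among such functions. The finite-rank operator $R_U$ depends continuously, in norm, on the functions $\mathbf 1_{U_k}\in L^2$. For the partition $(\Omega_k)$, the same definition gives $\iota(I+L)^{-1}\Pi$. Fix $\eta$ so that

$$
\|R_U-\iota(I+L)^{-1}\Pi\|<\varepsilon/3.
$$

**Step 2. Thin barriers.** For small $h>0$, let $Y_k^h$ be the set of points at distance less than $h/2$ from $Y_k$, and let $|Y_k|$ be the area of $Y_k$. Define

$$
d_h=\frac{h\nu g_k}{|Y_k|}\ \text{ on }Y_k^h,\qquad d_h=\frac1h\ \text{ elsewhere},\qquad E_h(w)=\int_\Omega d_h|\nabla w|^2.
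$$

Suppose that $E_h(w_h)+\|w_h\|_{L^2}^2$ stays bounded along a sequence $h\to0$. Let $U_k^h$ be $U_k$ with the closed barriers removed. The Poincaré and trace inequalities hold uniformly on $U_k^h$, because these sets are diffeomorphic to $U_k$ by maps that tend to the identity in $C^1$. Also, $\int_{U_k^h}|\nabla w_h|^2=O(h)$. Along a subsequence, there are therefore constants $y_k$ such that $w_h-y_k$ tends to zero in $L^2(U_k^h)$ and in $L^2(\partial U_k^h)$.

Integration along the normals to $Y_k$ gives

$$
\int_{Y_k^h}w_h^2\le Ch\int_{\partial Y_k^h}w_h^2+Ch^2\int_{Y_k^h}|\nabla w_h|^2=O(h).
$$

Thus $w_h\to w=\sum_ky_k\mathbf 1_{U_k}$ in $L^2(\Omega)$.

Let $w_h^\pm$ be the traces on the two faces of $Y_k^h$, regarded as functions on $Y_k$. The Cauchy–Schwarz inequality along the normals gives

$$
\int_{Y_k^h}|\nabla w_h|^2\ge\frac{1-Ch}{h}\int_{Y_k}|w_h^+-w_h^-|^2 .
$$

Hence $\liminf E_h(w_h)\ge E(w)$. Conversely, given constants $y_k$, linear interpolation across the barriers produces functions $w_h\to w$ with $E_h(w_h)\to E(w)$.

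Now let $f_h$ converge weakly to $f$ in $L^2$. The function $R_{d_h}f_h$ minimizes $E_h(w)+\|w\|_{L^2}^2-2\langle f_h,w\rangle$. Comparison with $w=0$ shows that these minimizers satisfy the boundedness assumption above. By the compactness and the two energy limits just proved, they converge strongly to the unique minimizer $R_Uf$.

Since $R_U$ has finite rank, $R_Uf_h\to R_Uf$ as well. Weak compactness of the unit ball now gives $\|R_{d_h}-R_U\|\to0$. Fix $h$ so that this norm is less than $\varepsilon/3$.

**Step 3. Smoothing.** Choose $d^j\in C^\infty(\bar\Omega)$ converging almost everywhere to $d_h$, with common positive lower and upper bounds. If $f_j$ converges weakly to $f$, then $R_{d^j}f_j$ is bounded in $H^1(\Omega)$. Passing to the limit in the weak formulation shows that every weak limit equals $R_{d_h}f$. By Rellich's theorem, the convergence is strong in $L^2$. Since $R_{d_h}$ is compact, it follows as in Step 2 that $\|R_{d^j}-R_{d_h}\|\to0$. Take $d=d^j$ with this norm less than $\varepsilon/3$. ∎
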